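\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Lim}{Lim}
\def\Am{\mathbb{A}}
\def\BB{\mathbb{B}}
\def\II{\mathbb{I}}
\def\JJ{\mathbb{J}}
\def\TT{\mathbb{T}}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\cF{{\cal F}}
\def\cK{{\cal K}}
\def\cN{{\cal N}}
\def\cU{{\cal U}}
\def\vt{\vartheta}
\def\eop{\hfill$\square$}

\begin{document}
\title{On Efficient Estimation in Polynomial Time\\ for Markov Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a finite-dimensional parameter of a Markov sequence
which can be simulated, but whose likelihood may be too hard to compute. We find
the exact asymptotic minimax risk of the estimators computable in polynomial
time. It has the H\'ajek--Le Cam form, with the Fisher information replaced by
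the covariance of the projection of the score on the computable functions. A
multi-step estimator-process comes arbitrarily close to this bound. The new
information equals the Fisher information in all regular models if and only if
one-way functions do not exist. Corrections based on two consecutive
observations suffice in all regular models if and only if public-key encryption
does not exist. Two examples show that both gaps can be arbitrarily large.
\end{abstract}

\section{Introduction}

We ask how precisely the parameter of a Markov sequence can be estimated if the
estimator has to be calculated in polynomial time. The observations
$X^n=(X_0,\ldots,X_n)$ have transition probabilities $\pi(\vt,x,x')$, where
$\vt\in\Theta\subset R^d$. A model to keep in mind is
\begin{equation}\label{model}
X_j=\Psi\bigl(X_{j-1},\,S(\vt,X_{j-1})+\varepsilon_j\bigr),\qquad j=1,2,\ldots
\end{equation}
Here $\varepsilon_j$ are independent standard Gaussian vectors of large
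dimension, and $S$ and $\Psi$ are known and easy to evaluate. The choice
$\Psi(x,v)=v$ gives the nonlinear autoregression. For other $\Psi$ the sequence
is still easy to simulate, but $\pi$ is an integral over all the innovations
compatible with the observed transition.

Let us recall the classical answer. Put $\ell=\ln\pi$, let the dot denote the
gradient in $\vt$, and let $\II(\vt)$ be the covariance matrix of the score
$\dot\ell(\vt,X_0,X_1)$. By the H\'ajek--Le Cam bound \cite{IH81}, the local
asymptotic minimax risk for a loss $W$ is at least
$\Ex W(\II(\vt)^{-1/2}\zeta)$, where $\zeta$ is a standard Gaussian vector.
Kutoyants and Motrunich \cite{KM16} attain this bound at all times $k=[sn]$,
$0<s\le1$, by the one-step MLE-process
\begin{equation}\label{KM}
\vt^\star_k=\bar\vt_N+\frac1k\,\II(\bar\vt_N)^{-1}
\sum_{j=N+1}^k\dot\ell(\bar\vt_N,X_{j-1},X_j).
\end{equation}
The preliminary estimator $\bar\vt_N$ uses a learning interval of length
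$N\ll n$, and further steps allow a shorter interval. The method goes back to Le
Cam \cite{LC56}; for diffusion processes see \cite{KU15}, \cite{Kut17}. Its
purpose is to combine efficiency with ease of calculation, and it does so when
the score is available. We determine what can be achieved in general.

\begin{enumerate}
\item There is a matrix $\II_c(\vt)\le\II(\vt)$, the {\it feasible information},
such that for all statistics computable in polynomial time the model is locally
asymptotically normal with information $\II_c$ (Theorem \ref{T1}). The
H\'ajek--Le Cam bound holds for such estimators with $\II_c$ in place of $\II$
(Theorem \ref{T2}).
\item This bound is sharp. It is approached by a multi-step process of the type
\eqref{KM}, in which the score is replaced by a function of a window of past
observations (Theorem \ref{T3}). Thus no other polynomial method has a smaller
local asymptotic minimax risk.
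\item A model with $\II_c\ne\II$ exists if and only if one-way functions exist. A
model in which the window $(X_{j-1},X_j)$ of \eqref{KM} is too short exists if
and only if public-key encryption exists (Theorem \ref{T4}).
\end{enumerate}

The last effect has no classical counterpart. The score depends on two
consecutive observations only, but older observations may be needed to compute
it.

The closest work known to us is that of Marcussen, Putterman and Vadhan
\cite{MPV25}. For two simple hypotheses and independent observations they
describe, up to constant factors, the number of observations needed by an
efficient test, in terms of a pseudo-Hellinger distance. We treat estimation and
dependent observations, and we obtain the exact constant. Computational lower
bounds in particular high-dimensional problems, such as \cite{BR13}, concern
rates. Restrictions on memory, rather than time, are studied in \cite{BOS23},
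\cite{WWD26}. The link between learning and the absence of one-way functions is
due to Impagliazzo and Levin \cite{IL90}.

Several of our tools are known. Projecting the score on a class of estimating
functions is the idea of quasi-likelihood \cite{G85}, \cite{H97}, which gives
optimality within that class. Estimating equations and approximate scores
obtained by simulation appear in \cite{DS93}, \cite{GT96}, \cite{BLPC20}. The
splitting of a function into a computable part and a part uncorrelated with all
computable functions is in the spirit of \cite{TTV09}. The proof of Theorem
\ref{T1} is a version of the hybrid argument \cite{GM84}. Used directly, that
argument would multiply the error by $\sqrt n$. We remove this factor by
bounding a quadratic variation.

\section{Main result}

Running time has a meaning only for a family of problems of growing size. We
therefore have one Markov model for each integer $\kappa\ge2$ and let
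$\kappa\to\infty$. The index $\kappa$ is usually omitted. A quantity is called
{\it polynomial} if its absolute value is at most $\kappa^a$ for some constant
$a$. The states are binary words of polynomial length. The set
$\Theta\subset R^d$ is a fixed bounded open box with dyadic corners. The sample
size is $n=\kappa^b$, and large samples correspond to large integers $b$.

A {\it procedure of cost} $\nu$ is a program of length at most $\nu$, for a fixed
universal machine, which may toss fair coins and stops after at most $\nu$
steps. A {\it polynomial procedure} is a sequence of procedures of polynomial
cost, one for each $\kappa$. This is the usual class of randomized circuits of
polynomial size, and it contains all polynomial-time algorithms. Corollary
\ref{C1} gives a version of the results for algorithms.

We write $\cF_j=\sigma(X_i,i\le j)$, $\dot\ell_j(\vt)=\dot\ell(\vt,X_{j-1},X_j)$
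and $\dot\ell(\vt)=\dot\ell_1(\vt)$. Expectations given $\cF_j$ are calculated
from the transition probabilities, so they are defined for every past.

{\it Conditions} ${\cal R}$.
\begin{enumerate}
\item {\it The sequence $(X_j)_{j\in\mathbb Z}$ is stationary. For some
polynomial $\tau$ and all $\vt,x,y$, the laws of $X_\tau$ given $X_0=x$ and given
$X_0=y$ are at total variation distance at most $1/2$.}
\item {\it The function $\pi$ is differentiable in $\vt$ and its support does not
depend on $\vt$. Put
$$
R(t,\vt)=\frac{\pi(\vt,X_0,X_1)}{\pi(t,X_0,X_1)}-1-(\vt-t)^\TT\dot\ell(t).
$$
There is a constant $C_0$ such that for all $\kappa,t,\vt,x$}
$$
\Ex_t\bigl(|\dot\ell(t)|^4\,\big|\,X_0=x\bigr)\le C_0^2,\qquad
\Ex_t\bigl(R(t,\vt)^2\,\big|\,X_0=x\bigr)\le C_0|\vt-t|^4 .
$$
\item {\it For every $c$ there is a polynomial procedure which, given $\vt$ and
$x$, samples from $\pi(\vt,x,\cdot)$ with total variation error at most
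$\kappa^{-c}$.}
\item {\it For every $c$ there are a polynomial $N_0$ and a polynomial procedure
$\bar\vt=\bar\vt(X^{N_0})$ such that $\Pb_\vt(|\bar\vt-\vt|>\kappa^{-c})\to0$
uniformly on compact subsets of $\Theta$.}
\end{enumerate}

By condition 2, the simulator needs only $O(\ln\kappa)$ digits of $\vt$.
Condition 4 asks for a preliminary estimator with some polynomial rate, however
slow. It is not used in the lower bound.

A polynomially bounded function $g$ of polynomially many observations is called
{\it feasible} if for every $c$ some polynomial procedure evaluates it, at every
point, with mean absolute error at most $\kappa^{-c}$. We need two properties.

(F1) Polynomial constants are feasible. So are the sum and the product of two
feasible functions, and the sum of polynomially many time shifts of one of them.
So is $\varphi(g)$, if $g$ is feasible and $\varphi$ is polynomially bounded,
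computable in polynomial time and has a polynomial Lipschitz constant. In each
case we run the given procedures with higher accuracy and clip their outputs.

(F2) The mean output of a polynomial procedure with polynomially bounded output
is feasible, since we can average independent runs. Hence a feasible function
remains feasible when it is averaged over arguments which can be simulated given
the others. In particular, by condition 3, $\Ex_\vt(g|\cF_j)$ is feasible together
with $g$. Here $\vt$ and $j$ may depend on $\kappa$ in any way.

No relation is assumed between the models with different $\kappa$, so limits may
exist only along subsequences. To choose these once and for all, we fix a free
ultrafilter $\cU$ on the integers and write $\Lim$ for the limit along $\cU$. It
exists for every bounded sequence and is one of its limit points.

We say that $g$ has {\it window} $m$ if $g=g(X_{1-m},\ldots,X_1)$, and we then put
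$g_j=g(X_{j-m},\ldots,X_j)$. Fix $\vt$ and consider the functions of
$(X_j)_{j\le1}$ with $\sup_\kappa\Ex_\vt g^2<\infty$. With the product
$\langle g,g'\rangle=\Lim\Ex_\vt gg'$ they generate a Hilbert space, whose norm is
denoted by $\|\cdot\|$. Let ${\cal H}_c$ be the closure of the linear space of
bounded feasible functions. The word ``bounded'' always means uniformly in
$\kappa$. Let ${\cal H}_2$ be the closure of those bounded feasible functions
which depend on $(X_0,X_1)$ only. Denote by $\dot\ell^c$ and $\dot\ell^{(2)}$ the
coordinatewise projections of $\dot\ell(\vt)$ on these subspaces. The Gram
matrices of $\dot\ell^{(2)}$, $\dot\ell^c$ and $\dot\ell(\vt)$ are
$$
\II_2(\vt)\le\II_c(\vt)\le\II(\vt).
$$
Equivalently,
\begin{equation}\label{var}
h^\TT\II_c(\vt)h=\sup_g\,\Lim\Ex_\vt\bigl(2g\,h^\TT\dot\ell(\vt)-g^2\bigr),
\end{equation}
where the supremum is over bounded feasible $g$.

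We start with three ergodic estimates. Let $|g|\le1$ have window $m$, and put
$M=m+\tau$, $e=|\vt-t|$. Then
\begin{gather}
|\Ex_\vt g-\Ex_tg|\le CMe,\qquad
|\Ex_\vt g\dot\ell(\vt)-\Ex_tg\dot\ell(t)|\le CMe,\label{erg1}\\
{\rm Var}_\vt\Bigl(\frac1L\sum_{j=1}^Lg_j\Bigr)\le\frac{CM}{L}.\label{erg2}
\end{gather}
Indeed, by condition 2 the transition laws for $t$ and $\vt$ differ by at most
$Ce$ in total variation. The distance $D$ between the invariant laws thus
satisfies $D\le D/2+C\tau e$, and the first bound follows. For the second, fix the
past and put $\phi(\vt)=\Ex_\vt(g|\cF_0)$. The first-order Taylor remainder of
$\phi$ is at most $C|\vt-t|^2$, so both functions $C|\vt|^2\pm\phi(\vt)$ are
convex. Hence $\dot\phi(\vt)=\Ex_\vt(g\dot\ell(\vt)|\cF_0)$ is Lipschitz in $\vt$.
It is also bounded, and we apply the first bound to it. Finally, \eqref{erg2}
holds because $|{\rm Cov}(g_0,g_j)|\le C2^{-(j-m)/\tau}$ for $j\ge m$.

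\begin{lemma}\label{L1}
Let $f$ be an $R^d$-valued function with window $m$ such that $|f|\le B$ and
$\Ex_t(f|\cF_0)=0$. Put $\Am=\Ex_tf\dot\ell(t)^\TT$ and $\JJ=\Ex_tff^\TT$. Then
under $\Pb_\vt$
$$
\frac1L\sum_{j=1}^Lf_j=\Am(\vt-t)+\frac{\xi}{\sqrt L}+r,
$$
where $\Ex_\vt|\xi|^2\le B^2$ and $\Ex_\vt|r|\le CB\,(Me^2+e\sqrt{M/L})$. If $B$
is fixed, $M/L\to0$ and $Me\to0$, then the bounded-Lipschitz distance between the
law of $\xi$ and $\cN(0,\JJ)$ tends to zero.
\end{lemma}
{\bf Proof.} Put $\eta_j=f_j-\Ex_\vt(f_j|\cF_{j-1})$ and
$\xi=L^{-1/2}\sum_j\eta_j$. By condition 2,
$$
\Ex_\vt(f_j|\cF_{j-1})=\Gamma_j(\vt-t)+O(Be^2),\qquad
\Gamma_j=\Ex_t\bigl(f_j\dot\ell_j(t)^\TT\big|\cF_{j-1}\bigr).
$$
We have $|\Gamma_j|\le CB$ and $\Ex_t\Gamma_j=\Am$. By \eqref{erg1} and
\eqref{erg2}, the average of the $\Gamma_j$ differs from $\Am$ by at most
$CB(Me+\sqrt{M/L})$ in mean. This gives the bound on $r$. The same two estimates
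show that $L^{-1}\sum_j\Ex_\vt(\eta_j\eta_j^\TT|\cF_{j-1})-\JJ\to0$ in
probability. The $\eta_j$ are bounded martingale differences, so the martingale
central limit theorem \cite[Corollary 3.1]{HH80} applies along every subsequence
on which $\JJ$ converges. \eop

\subsection{Lower bound}

In this subsection $\vt_0\in\Theta$ is fixed, $\Ex=\Ex_{\vt_0}$ and
$\dot\ell=\dot\ell(\vt_0)$. We first choose a good representative of
$\dot\ell^c$.

\begin{lemma}\label{L2}
For every $\delta>0$ there is a bounded feasible vector $f$ such that
\begin{equation}\label{ps}
\|f-\dot\ell^c\|\le\delta,\qquad \Ex(f|\cF_0)=0,\qquad \Ex(|f|^2|\cF_0)\le C_0 .
\end{equation}
If $G$ is a feasible function of $(X_j)_{j\le1}$ with $\Ex G^2\le1$, bounded or
not, then
\begin{equation}\label{orth}
\Lim|\Ex\,G(\dot\ell-f)|\le\delta .
\end{equation}
\end{lemma}
{\bf Proof.} Take a bounded feasible $g$ with $\|g-\dot\ell^c\|\le\delta$ and put
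$$
g^0=g-\Ex(g|\cF_0),\qquad v=\Ex(|g^0|^2|\cF_0),\qquad
f=g^0\min\bigl(1,\sqrt{C_0/v}\bigr).
$$
This function is bounded, and it is feasible by (F1) and (F2). For each fixed
past, the centering and the scaling are projections in
$L^2(\pi(\vt_0,X_0,\cdot))$ on closed convex sets which contain $\dot\ell$. Hence
$\|f-\dot\ell\|\le\|g-\dot\ell\|$. The coordinates of $f$ and $g$ belong to
${\cal H}_c$, so the Pythagorean theorem gives \eqref{ps}.

Let $G^B$ be $G$ clipped to $[-B,B]$. Then $G^B\in{\cal H}_c$, so
$$
|\langle G^B,\dot\ell-f\rangle|=|\langle G^B,\dot\ell^c-f\rangle|\le\delta .
$$
By the inequalities of H\"older and Chebyshev,
$$
\Ex|G-G^B|\,|\dot\ell-f|\le\bigl(\Ex|\dot\ell-f|^4\bigr)^{1/4}B^{-1/2}.
$$
The fourth moment is bounded in $\kappa$, and we let $B\to\infty$. \eop

The next theorem says that, for all feasible statistics at once, the true
likelihood ratio can be replaced by one with the smaller information.

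\begin{theorem}\label{T1}
Let conditions 1--3 hold and let $0<\delta<1$. There are a number $b_0$ and a
matrix $\JJ$ with $|\JJ-\II_c(\vt_0)|\le C\delta$ which have the following
property. For $n=\kappa^b$, $b\ge b_0$, there are random variables $Z_n(h)$,
$h\in R^d$, with $\Ex Z_n(h)^2\le C(h)$, such that under $\Pb_{\vt_0}$ and along
$\cU$
\begin{equation}\label{lan}
Z_n(h)=\exp\Bigl\{h^\TT\Delta_n-\tfrac12h^\TT\JJ h+o_P(1)\Bigr\},\qquad
\Delta_n\Longrightarrow\cN(0,\JJ),
\end{equation}
and for every feasible statistic $T=T(X^n)$ with values in $[0,1]$
\begin{equation}\label{repl}
\Lim\bigl|\Ex_{\vt_0+h/\sqrt n}\,T-\Ex\,TZ_n(h)\bigr|\le C(h)\,\delta .
\end{equation}
The constants $C$ and $C(h)$ do not depend on $\delta$, $b$ or $T$.
\end{theorem}
{\bf Proof.} Take $f$ from Lemma \ref{L2}, let $m$ be its window, and put
$\JJ=\Lim\Ex ff^\TT$. Then $|\JJ-\II_c(\vt_0)|\le C\delta$. Choose $b_0$ so that
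$(m+\tau)/\sqrt n\to0$ for $b\ge b_0$, and define
$$
\Delta_n=\frac1{\sqrt n}\sum_{j=1}^nf_j,\qquad u_j=\frac{h^\TT f_j}{\sqrt n},
\qquad Z_j=Z_j(h)=\prod_{i=1}^j(1+u_i),\qquad Z_0=1.
$$
For large $\kappa$ we have $|u_j|\le1/2$. The expansion of $\ln(1+u_j)$, the bound
\eqref{erg2} and Lemma \ref{L1} with $t=\vt=\vt_0$ give \eqref{lan}. By
\eqref{ps}, $\Ex Z_j^2\le\exp(C_0|h|^2)$ for $j\le n$.

We turn to \eqref{repl}. Put $\vt_h=\vt_0+h/\sqrt n$ and
$$
T_j=\Ex_{\vt_h}(T|\cF_j),\qquad D_j=T_j-T_{j-1},\qquad
w_j=\frac{\pi(\vt_h,X_{j-1},X_j)}{\pi(\vt_0,X_{j-1},X_j)}-1 .
$$
By condition 2,
\begin{equation}\label{w}
w_j=\frac{h^\TT\dot\ell_j}{\sqrt n}+R_j,\qquad
\Ex(R_j^2|\cF_{j-1})\le\frac{C_0|h|^4}{n^2}.
\end{equation}
The sequence $T_j$ is a martingale for the parameter $\vt_h$, which means that
$\Ex(D_j(1+w_j)|\cF_{j-1})=0$. Also $\Ex(u_j|\cF_{j-1})=0$. For $Y_j=Z_jT_j$ we
therefore have
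\begin{align}
Y_j-Y_{j-1}&=Z_{j-1}(D_j+u_jT_j),\label{inc}\\
\Ex(Y_j-Y_{j-1}|\cF_{j-1})&=Z_{j-1}\,\Ex\bigl(D_j(u_j-w_j)\big|\cF_{j-1}\bigr).
\label{drift}
\end{align}
Here $Y_n=TZ_n$. By \eqref{erg1}, $\Ex Y_0=\Ex_{\vt_h}T+O(\tau/\sqrt n)$. Summing
\eqref{drift}, we obtain
\begin{equation}\label{tel}
\Ex\,TZ_n-\Ex_{\vt_h}T=\sum_{j=1}^n\Ex\,Z_{j-1}D_j(u_j-w_j)+o(1).
\end{equation}

The main estimate is
\begin{equation}\label{energy}
\Sigma:=\sum_{j=1}^n\Ex\,Z_{j-1}^2D_j^2\le C(h).
\end{equation}
To prove it, note that $0\le T_j\le1$. Hence \eqref{inc} and \eqref{drift} give
\begin{align*}
\Ex(Y_j-Y_{j-1})^2&\ge\Ex\,Z_{j-1}^2\bigl(\tfrac12D_j^2-u_j^2\bigr),\\
2\,|\Ex\,Y_{j-1}(Y_j-Y_{j-1})|&\le
\Ex\,Z_{j-1}^2\bigl(\tfrac14D_j^2+4(u_j-w_j)^2\bigr).
\end{align*}
We insert these bounds in
$$
\Ex Z_n^2\ge\Ex Y_n^2-\Ex Y_0^2
=\sum_{j=1}^n\Bigl[\Ex(Y_j-Y_{j-1})^2+2\Ex\,Y_{j-1}(Y_j-Y_{j-1})\Bigr]
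$$
and find
$$
\tfrac14\Sigma\le\Ex Z_n^2+\sum_{j=1}^n\Ex\,Z_{j-1}^2\bigl(u_j^2+4(u_j-w_j)^2\bigr).
$$
By \eqref{ps} and \eqref{w}, the conditional second moments of $u_j$ and $w_j$
are at most $C(h)/n$. This proves \eqref{energy}, with a constant which does not
involve $\sup|f|$ and so does not depend on $\delta$.

Now write $u_j-w_j=-h^\TT(\dot\ell_j-f_j)/\sqrt n-R_j$ in \eqref{tel}. By the
Cauchy--Schwarz inequality, the terms with $R_j$ contribute at most
$(\Sigma C_0|h|^4/n)^{1/2}\to0$. In the other terms we replace $Z_{j-1}D_j$ by
$$
G^{(j)}=\min(Z_{j-1},n)\,D_j .
$$
The total error is $O(n^{-1/2})$, because $|D_j|\le1$,
$\Ex(|\dot\ell_j-f_j|\,|\cF_{j-1})\le2\sqrt{C_0}$ and
$\Ex(Z_{j-1}-n)_+\le\Ex Z_{j-1}^2/n$.

The function $G^{(j)}$ is $\cF_j$-measurable, and it is feasible for any choice of
$j=j(\kappa)$. Indeed, $D_j$ is feasible by (F2), and $\min(Z_{j-1},n)$ is an
$n$-Lipschitz function of the feasible sum $\sum_{i<j}\ln(1+u_i)$. Put
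$$
\gamma=\max_{1\le j\le n}\frac{|\Ex\,G^{(j)}(\dot\ell_j-f_j)|}{\sigma_j+1/n},
\qquad \sigma_j^2=\Ex\,(G^{(j)})^2 .
$$
Choose $j(\kappa)$ attaining the maximum, and shift time so that $j$ becomes $1$.
Then \eqref{orth} applies to $G^{(j)}/(\sigma_j+1/n)$ and gives
$\Lim\gamma\le\delta$. The remaining sum in \eqref{tel} is, in absolute value, at
most
$$
\frac{|h|\gamma}{\sqrt n}\sum_{j=1}^n\Bigl(\sigma_j+\frac1n\Bigr)
\le|h|\,\gamma\,\bigl(\sqrt\Sigma+1\bigr).
$$
Together with \eqref{energy} this proves \eqref{repl}. \eop

We consider loss functions $W:R^d\to[0,1]$ which are symmetric, Lipschitz and
computable in polynomial time, and whose sets $\{W\le c\}$ are convex. Lower
bounds for $|u|^p$, $p\ge1$, follow by truncation and scaling.

\begin{theorem}\label{T2}
Let conditions 1--3 hold and $n=\kappa^b$. Then
\begin{multline}\label{lb}
\lim_{H\to\infty}\ \liminf_{b\to\infty}\ \inf_{\hat\vt_n}\ \Lim
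\sup_{\sqrt n|\vt-\vt_0|\le H}\Ex_\vt W\bigl(\sqrt n(\hat\vt_n-\vt)\bigr)\\
\ge\Ex W\bigl(\II_c(\vt_0)^{-1/2}\zeta\bigr),
\end{multline}
where the infimum is over all polynomial procedures. If $\II_c(\vt_0)$ is
degenerate, the right-hand side means the limit of
$\Ex W((\II_c(\vt_0)+\lambda\,{\rm Id})^{-1/2}\zeta)$ as $\lambda\downarrow0$.
\end{theorem}
{\bf Proof.} Let $\Lambda$ be a prior with finite support in $\{|h|\le H\}$. For
a nonnegative vector $z=(z_h)$ put
$$
F(z)=\inf_{u\in R^d}\sum_h\Lambda(h)\,z_h\,W(u-h).
$$
This function is Lipschitz and $F(0)=0$. Let $\rho(\Lambda,\JJ)$ be the mean of
$F$ at $z_h=\exp(h^\TT\JJ^{1/2}\zeta-h^\TT\JJ h/2)$. It is the Bayes risk for
estimating $h$ from one observation with law $\cN(\JJ h,\JJ)$, and it is
continuous in $\JJ$.

Let $T^h$ be the mean of $W(\sqrt n(\hat\vt_n-\vt_0)-h)$ over the coins of the
procedure. It is feasible by (F2). For $b\ge b_0$, Theorem \ref{T1} shows that the
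$\Lim$ in \eqref{lb} is at least
$$
\Lim\Ex\sum_h\Lambda(h)T^hZ_n(h)-C_\Lambda\delta\ \ge\
\Lim\Ex F(Z_n)-C_\Lambda\delta\ =\ \rho(\Lambda,\JJ)-C_\Lambda\delta .
$$
The last equality uses \eqref{lan} and the bound on $\Ex Z_n(h)^2$. Letting
$b\to\infty$ and then $\delta\to0$, we see that the left-hand side of \eqref{lb}
is at least $\rho(\Lambda,\II_c(\vt_0))$.

In the Gaussian experiment all risk functions are bounded by $1$ and have a
common Lipschitz constant. So the Bayes risk is continuous under weak convergence
of priors, and we may let $\Lambda$ tend to $\cN(0,\lambda^{-1}{\rm Id})$. For
this prior the posterior is Gaussian with covariance
$(\II_c(\vt_0)+\lambda\,{\rm Id})^{-1}$. By Anderson's lemma \cite{IH81}, the
Bayes risk equals $\Ex W((\II_c(\vt_0)+\lambda\,{\rm Id})^{-1/2}\zeta)$. It
remains to let $\lambda\downarrow0$. \eop

\subsection{Multi-step estimator-process}

Fix an integer $a$ with $\tau\le\kappa^a$. It measures the effort spent on
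approximating the score. Put $m=\kappa^a$. Consider the procedures of cost
$\kappa^a$ which read $X_1,X_0,\ldots,X_{1-m}$ in this order, with outputs clipped
to $[-a,a]^d$. Let ${\cal C}_a$ be the finite set of their mean outputs. Introduce
the criterion
$$
Q_t(g)=\Ex_t\bigl(|g|^2-2g^\TT\dot\ell(t)\bigr).
$$
Take a dyadic grid in $\Theta$ with mesh between $1/(2n)$ and $1/n$. For each grid
point $t$, choose $g^t\in{\cal C}_a$ which minimizes $Q_t$ up to $1/n$, and put
$$
f^t=g^t-\Ex_t(g^t|\cF_0),\qquad \Am_t=\Ex_tf^t\dot\ell(t)^\TT,\qquad
\JJ_t=\Ex_tf^t(f^t)^\TT .
$$
Take a dyadic matrix within $1/n$ of $\Am_t$. Let $\BB_t$ be its inverse, if this
inverse exists and has norm at most $a$, and let $\BB_t=0$ otherwise. A {\it step
from $t$} on a block of $L$ consecutive times is
\begin{equation}\label{step}
t\ \longmapsto\ t+\frac1L\,\BB_t\sum_{j\in{\rm block}}f^t_j ,
\end{equation}
where each $f^t_j$ is evaluated with mean error at most $1/n$.

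The estimator-process is built as follows. Let $t_0$ be the estimator of
condition 4 with $c=a+3$, rounded to the grid. Put $N=[n^{3/4}]$ and
$q=\lceil\log_2b\rceil$. We make $q$ steps on successive blocks of length $N$,
rounding to the grid each time, and obtain $t_1,\ldots,t_q$. Before each block,
and after the last one, we leave a gap of $2\kappa^{a+1}$ times. Let $N_*$ be the
end of the last gap. With $t=t_q$ we put
\begin{equation}\label{proc}
\vt^\star_k=t+\frac1{k-N_*}\,\BB_t\sum_{j=N_*+1}^kf^t_j,\qquad k=N_*+1,\ldots,n .
\end{equation}
We take $b\ge b_1(a)$, where $b_1(a)>4a+8$ is so large that $N_0\le N$. Then the
learning interval has length $N_*=O(n^{3/4})$. The programs $g^t$ and the matrices
$\BB_t$ form a table with $O(n^d)$ entries. Hence \eqref{proc} is computed by a
polynomial procedure, which does not depend on $\vt_0$.

\begin{theorem}\label{T3}
Let the conditions ${\cal R}$ hold and let $\II_c(\vt_0)$ be non-degenerate. Then
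for all $H>0$, $s\in(0,1]$ and $k=[sn]$
$$
\sup_{b\ge b_1(a)}\Lim\sup_{\sqrt n|\vt-\vt_0|\le H}
\Bigl|\Ex_\vt W\bigl(\sqrt k(\vt^\star_k-\vt)\bigr)
-\Ex W\bigl(\II_c(\vt_0)^{-1/2}\zeta\bigr)\Bigr|
$$
tends to zero as $a\to\infty$. In particular, \eqref{lb} is an equality.
\end{theorem}
{\bf Proof.} All norms and projections are taken at $\vt_0$. For a bounded
feasible vector $g$ we have
\begin{equation}\label{Q}
\Lim Q_{\vt_0}(g)=\|g-\dot\ell^c\|^2-\|\dot\ell^c\|^2 .
\end{equation}
Let $g^*$ minimize $Q_{\vt_0}$ over ${\cal C}_a$, and put
$\delta_a=\|g^*-\dot\ell^c\|$. Any bounded feasible vector lies within $1/\kappa$
of ${\cal C}_a$, uniformly, once $a$ is large. So \eqref{Q} implies that
$\delta_a\to0$ as $a\to\infty$.

Let $V$ be the set of grid points with $|t-\vt_0|\le2\kappa^{-a-2}$, and choose
any $t=t(\kappa)\in V$. Here $M\le2\kappa^a$, so $M|t-\vt_0|\to0$. Centering does
not increase $Q_t$. Using \eqref{erg1} twice, we get
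$$
Q_{\vt_0}(f^t)=Q_t(f^t)+o(1)\le Q_t(g^*)+o(1)=Q_{\vt_0}(g^*)+o(1).
$$
The vector $f^t$ is bounded and feasible, so $\|f^t-\dot\ell^c\|\le\delta_a$ by
\eqref{Q}. By \eqref{erg1} again, $\Lim\Am_t$ is the matrix of scalar products of
$f^t$ with $\dot\ell^c$, and $\Lim\JJ_t$ is the Gram matrix of $f^t$. Since
$t(\kappa)$ was arbitrary,
\begin{equation}\label{AJ}
\Lim\max_{t\in V}\bigl(|\Am_t-\II_c(\vt_0)|+|\JJ_t-\II_c(\vt_0)|\bigr)
\le C\delta_a ,
\end{equation}
with $C$ independent of $a$. The maximum may also be taken over all permitted
choices of $g^t$. Let $a$ be large. Then, on a set of $\kappa$ belonging to $\cU$,
we have $\BB_t=\Am_t^{-1}+O(1/n)$ for all $t\in V$. We consider only these
$\kappa$.

Let $\vt=\vt(\kappa)$ satisfy $\sqrt n|\vt-\vt_0|\le H$. Each gap is at least
$m+\kappa\tau$ long. By condition 1, up to a total variation error $2^{-\kappa}$,
the observations used in a step are stationary and independent of its starting
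point. We can thus apply Lemma \ref{L1} with this point fixed. If $t\in V$ and
$e=|t-\vt|$, the result of \eqref{step} is
\begin{equation}\label{err}
\vt+\frac{\BB_t\xi}{\sqrt L}+O_P\Bigl(\kappa^ae^2+e\sqrt{\kappa^a/L}+\frac1n\Bigr),
\end{equation}
uniformly in $t$. Put
$$
e_i=\max\bigl(\kappa^{-a-1-2^i},\ \kappa N^{-1/2}\bigr).
$$
Since $b>4a+8$, for large $\kappa$ we have
$$
e_i\le\kappa^{-a-2},\qquad \kappa^ae_i^2\le e_{i+1}/\kappa,\qquad
N^{-1/2}\le e_{i+1}/\kappa .
$$
Condition 4 gives $|t_0-\vt|\le e_0$ with probability tending to one. If
$|t_i-\vt|\le e_i$, then $t_i\in V$, and \eqref{err} gives
$|t_{i+1}-\vt|=O_P(e_{i+1}/\kappa)$. By induction, with probability tending to
one,
$$
|t_q-\vt|\le e_q=\kappa N^{-1/2}.
$$
In the last step $L=k-N_*$ and $L/k\to1$. The remainder in \eqref{err},
multiplied by $\sqrt k$, is $O_P(\kappa^{a+2}n^{-1/4}+\kappa^{-2})=o_P(1)$. So,
given $t_q=t$, the law of $\sqrt k(\vt_k^\star-\vt)$ is at a vanishing distance
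from $\cN(0,\BB_t\JJ_t\BB_t^\TT)$. By \eqref{AJ}, along $\cU$ these covariances
differ from $\II_c(\vt_0)^{-1}$ by $O(\delta_a)$, uniformly in $t\in V$ and in
$b$. Since $W$ is bounded and Lipschitz, the theorem follows. \eop

The table in this construction can be avoided if we compete only with ordinary
algorithms. Call a procedure of cost $\nu$ {\it short} if its program has length
at most $\log_2\nu$. Every polynomial-time algorithm is a short polynomial
procedure. The search below is a form of Levin's universal search \cite{L73}.

\begin{corollary}\label{C1}
Theorems \ref{T1}--\ref{T3} remain true if all procedures, including those in
conditions 3 and 4 and in the definition of $\II_c$, are short. For given $a$ and
$b$, the process \eqref{proc} is then computed by one polynomial-time algorithm,
which uses the model only through the simulator and the preliminary estimator.
\end{corollary}
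{\bf Proof.} Apart from the table, each procedure built in the proofs combines a
fixed number of given procedures and of constants with $O(\ln\kappa)$ digits. It
is therefore short.

The table is needed only at the points $t_0,\ldots,t_q$, and these entries can
now be calculated. The set ${\cal C}_a$ has at most $2\kappa^a$ elements, which we
enumerate. Let $\Ex_{t,t'}$ correspond to a stationary past with parameter $t$,
followed by one transition with parameter $t'$. This law can be simulated by
conditions 1 and 3. For a unit vector $h$, condition 2 gives
$$
\Ex_t\,g\,h^\TT\dot\ell(t)=u^{-1}\bigl(\Ex_{t,t+uh}\,g-\Ex_tg\bigr)+O(u).
$$
Take $u$ of order $n^{-2}$. By Hoeffding's inequality and the union bound,
polynomially many simulations give all the values $Q_t(g)$ and
$\Ex_tg\dot\ell(t)^\TT$, $g\in{\cal C}_a$, with error at most $1/(2n)$ and with
probability tending to one. Since $\Am_t=\Ex_tg^t\dot\ell(t)^\TT$, this yields a
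permitted choice of $g^t$ and $\BB_t$. Given $t$, the choice is independent of the
observations, and \eqref{AJ} is uniform over such choices. \eop

\subsection{Cases $\II_c\ne\II$ and $\II_2\ne\II_c$}

We return to general polynomial procedures. The matrix $\II_2$ describes the
processes of the original form \eqref{KM}. If the score is replaced there by a
bounded feasible martingale difference $f(X_{j-1},X_j)$, with the normalization
of \eqref{step}, Lemma \ref{L1} gives the limit covariance
$\Am^{-1}\JJ(\Am^{-1})^\TT$. By the Cauchy--Schwarz inequality it is at least
$\II_2^{-1}$. The proof of Theorem \ref{T3} with $m=1$ shows that $\II_2^{-1}$ can
be approached, when $\II_2$ is non-degenerate.

We need some notions from cryptography. Let $\cK$ be an infinite set of values of
$\kappa$. A quantity is {\it negligible} if it is $O(\kappa^{-c})$ on $\cK$ for
every $c$. A {\it scheme} consists of two polynomial procedures and a decoder.
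The first procedure generates a secret key and a public key. The second encodes a
bit $\sigma=\pm1$ using the public key. The decoder guesses $\sigma$ from the code
and the keys. An {\it attack} is a polynomial procedure which guesses $\sigma$
from the code and the public key. The {\it correlation} of a guess $\hat\sigma$
is $\Ex\,\sigma\hat\sigma$ for a uniform $\sigma$. The scheme is {\it secure} if
the error probability of the decoder and the correlation of every attack are
negligible.

{\it Public-key encryption} is a secure scheme whose decoder is a polynomial
procedure. A secure scheme without keys, with an arbitrary decoder, exists if and
only if {\it one-way functions} exist \cite{Go90}, \cite{HILL99}. We use one-way
functions only through this equivalence. Both notions are understood here for
circuits and on some infinite set $\cK$. The cited reductions treat each $\kappa$
separately, so they apply in this form.

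The following amplification is known. It is the polarization of Sahai and Vadhan
\cite{SV03}, and the statement for encryption is due to Holenstein and Renner
\cite{HR05}. We include the short proof.

\begin{lemma}\label{L3}
Let $\alpha,\beta\in(0,1)$ and $\beta<\alpha^2$. Suppose that the decoder of a
scheme has correlation at least $\alpha$, and that each attack has correlation at
most $\beta$, for all large $\kappa\in\cK$. Then there is a secure scheme. It has
no keys, or has a polynomial decoder, if this is true of the original scheme.
\end{lemma}
{\bf Proof.} Consider the following operation. To send $\sigma$, encode $l$
independent uniform bits $\sigma_1,\ldots,\sigma_l$ with independent keys, and
publish $\sigma\sigma_1\cdots\sigma_l$. The decoder then has correlation at least
$\alpha^l$, for each value of $\sigma$. Yao's XOR lemma \cite{GNW11} states that,
for polynomial $l$, a polynomial procedure has correlation with
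$\sigma_1\cdots\sigma_l$ at most $\beta^l$ plus a negligible term. The same bound
holds for attacks on $\sigma$.

Repeat this independently $P=\lceil\kappa\alpha^{-2l}\rceil$ times with the same
$\sigma$, and decode by majority. By Hoeffding's inequality the error probability
is at most $e^{-\kappa/2}$. Changing $\sigma$ in one repetition at a time shows
that an attack has correlation at most $P\beta^l$ plus a negligible term. For
$l=\lceil C\ln\kappa\rceil$ with large $C$, the number $P$ is polynomial and this
correlation is below $1/2$. Finally, apply the first operation to the new scheme
with $l=\kappa$. The error probability is at most $\kappa e^{-\kappa/2}$, and
every attack has negligible correlation. \eop

\begin{theorem}\label{T4}
Consider all models satisfying the conditions ${\cal R}$, all points $\vt_0$ and
all free ultrafilters.

(a) The case $\II_c(\vt_0)\ne\II(\vt_0)$ occurs if and only if one-way functions
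exist.

(b) The case $\II_2(\vt_0)\ne\II_c(\vt_0)$ occurs if and only if public-key
encryption exists.
\end{theorem}
{\bf Proof.} The ``if'' parts are proved in Examples 1 and 2 below. For the
converse, denote the two unequal matrices by $\II_-\le\II_+$. Choose $h$ with
$\mu_-<\mu_+$, where $\mu_\pm=(h^\TT\II_\pm h)^{1/2}$. Let $\Phi$ be the standard
normal distribution function. After multiplying $h$ by a large constant we have
$\Phi(-\mu_-)>2\Phi(-\mu_+)$, and hence
$$
1-2\Phi(-\mu_-)<\bigl(1-2\Phi(-\mu_+)\bigr)^2 .
$$
So we can fix positive $\alpha<1-2\Phi(-\mu_+)$ and $\beta>1-2\Phi(-\mu_-)$ with
$\beta<\alpha^2$. In both cases the bit $\sigma$ will be encoded by simulating the
model with the parameter $\vt_0+\sigma h/\sqrt n$. We take $\delta$ small, then
$b$ large, and make the total simulation error tend to zero.

{\it Case} (a). The code is the trajectory $X^n$, and there are no keys. Let $T$
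be the probability that an attack answers $+1$, given $X^n$. It is feasible by
(F2). By Theorem \ref{T1}, the $\Lim$ of the correlation of the attack is at most
\begin{equation}\label{eve}
\Lim\Ex\bigl(Z_n(h)-Z_n(-h)\bigr)_++C(h)\delta
=1-2\Phi\bigl(-\sqrt{h^\TT\JJ h}\bigr)+C(h)\delta .
\end{equation}
This is less than $\beta$ for small $\delta$. The decoder uses the true score.
Clipping and centering it, we get a bounded martingale difference $f$ with
$\|f-\dot\ell\|\le\delta$. The decoder returns the sign of $\sum_jh^\TT f_j$. By
Lemma \ref{L1}, this sum divided by $\sqrt n$ is asymptotically normal, with mean
$\sigma\mu_+^2+O(\delta)$ and variance $\mu_+^2+O(\delta)$. So the $\Lim$ of the
correlation of the decoder exceeds $\alpha$.

{\it Case} (b). Take $f$ from Lemma \ref{L2}, with window $m$. The secret key
consists of $n$ independent stationary pasts $(X^i_{1-m},\ldots,X^i_0)$,
$i=1,\ldots,n$, simulated with the parameter $\vt_0$. The public key consists of
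their last states $X_0^i$. To encode $\sigma$, we draw
$$
X_1^i\sim\pi\bigl(\vt_0+\sigma h/\sqrt n,\ X_0^i,\ \cdot\,\bigr),\qquad
i=1,\ldots,n .
$$
By the Markov property, only the public key is needed for this. The decoder
returns the sign of $n^{-1/2}\sum_ih^\TT f(X^i_{1-m},\ldots,X^i_1)$, with $f$
evaluated up to $1/n$. This is a polynomial procedure. The summands are
independent and bounded. By condition 2, the sum is asymptotically normal with
mean $\sigma\mu_+^2+O(\delta)$ and variance $\mu_+^2+O(\delta)$. So the $\Lim$ of
the correlation again exceeds $\alpha$.

An attack sees only the independent pairs $(X_0^i,X_1^i)$. These pairs form a new
model, in which $X_0^i$ has the invariant law for $\vt_0$ and only the transition
depends on $\vt$. It satisfies conditions 1--3. In formula \eqref{var} for the new
model we may average $g$ over all the earlier pairs. This preserves feasibility by
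(F2), preserves the product with the score, and does not increase $\Ex g^2$. Thus
the feasible information of the new model at $\vt_0$ equals $\II_2(\vt_0)$. The
bound \eqref{eve}, applied to the new model, is therefore less than $\beta$.

It remains to choose $\cK$. Fix $a$, and apply the bounds above to the attack
which is the best one of cost $\kappa^a$ for each $\kappa$. We obtain a set of
$\kappa$ on which the decoder has correlation at least $\alpha$ and all attacks of
cost $\kappa^a$ have correlation at most $\beta$. This set belongs to $\cU$, so it
is infinite. Choose $\kappa_a$ in it so that $\kappa_1<\kappa_2<\cdots$. Lemma
\ref{L3} with $\cK=\{\kappa_1,\kappa_2,\ldots\}$ completes the proof. \eop

\section{Examples}

Condition 2 can be checked without calculating $\pi$. Suppose that $X_j$ is
obtained from $X_{j-1}$ and a hidden variable $V_j$ by a random mechanism which
does not depend on $\vt$. The likelihood ratio, the score and the remainder $R$
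for $X_j$ are conditional expectations of those for $V_j$. By Jensen's
inequality, condition 2 passes from $V_j$ to $X_j$. In particular, it holds for
the model \eqref{model}, with states recorded as binary words, whenever the first
two derivatives of $S$ in $\vt$ are bounded in Euclidean norm.

In both examples below $\Theta=(1/4,3/4)$. The hidden variable consists of
independent Bernoulli variables $B_j^0,\ldots,B_j^p$ with mean $\vt$, where $p$ is
fixed. The bit $B_j^0$ is observed, so its empirical mean satisfies condition 4.
Condition 3 will be clear from the construction. We take a secure scheme, with
the bits renamed $0$ and $1$, and an ultrafilter containing its set $\cK$.

Put $v=\vt(1-\vt)$ and $s^i=(B_1^i-\vt)/v$. The score is the conditional
expectation of $\sum_is^i$ given $\cF_1$. Hence $\II(\vt)\le(p+1)/v$, and for any
$\cF_1$-measurable $g$
\begin{equation}\label{bits}
\Ex_\vt\,g\dot\ell(\vt)=\Ex_\vt\,gs^0+\sum_{i=1}^p
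\Bigl[\Ex_\vt(g|B_1^i=1)-\Ex_\vt(g|B_1^i=0)\Bigr].
\end{equation}
Consider a linear class of bounded functions which contains $s^0$. If the sum in
\eqref{bits} tends to zero for every $g$ in the class, then the projection of the
score is $s^0$ and the information is $1/v$. If, on the contrary, some function
in the class is at a vanishing $L^2$-distance from $\sum_is^i$, then the
information is $(p+1)/v$.

\subsection{Example 1.}

Suppose that one-way functions exist, and take a secure scheme without keys. Let
$X_j$ consist of $B_j^0$ and of independent codes of $B_j^1,\ldots,B_j^p$. The
observations are independent, so condition 1 holds with $\tau=1$.

The decoder recovers all the bits with probability tending to one. On the other
hand, for a bounded feasible $g$ each difference in \eqref{bits} tends to zero on
$\cK$. Otherwise $g$ would give an attack, because all its other arguments can be
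simulated. Therefore
$$
\II_2(\vt)=\II_c(\vt)=\frac1v,\qquad \II(\vt)=\frac{p+1}v .
$$
The rate $\sqrt n$ is easily attained in this model. But the best limit variance
available in polynomial time is $p+1$ times the classical one.

\subsection{Example 2.}

Suppose that public-key encryption exists, and fix an integer $c\ge1$. At each
time $j$ generate a new secret key $K_j$ and a new public key $P_j$. The state
$X_j$ consists of
\begin{itemize}
\item the bit $B_j^0$ and the public key $P_j$;
\item the word $(K_j,B_j^1,\ldots,B_j^p)$, encoded bit by bit with the key
$P_{j-1}$;
\item the key $K_j$ itself with probability $\kappa^{-c}$, independently of
everything else, and a blank otherwise.
\end{itemize}
This is a Markov sequence. The law of $X_2$ given $X_0$ does not depend on $X_0$,
so condition 1 holds with $\tau=2$.

With probability tending to one, a window of length $\kappa^{c+1}$ contains a
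disclosed key. Starting from it, a polynomial procedure decodes all the later
keys in turn, and then the bits $B_1^i$. Its total error probability is
negligible. Hence $\II_c(\vt)=\II(\vt)=(p+1)/v$.

Now let $g$ be bounded and feasible, with a window $m=o(\kappa^c)$. Replace it by
a procedure which evaluates it up to $1/\kappa$. With probability tending to one,
no key is disclosed in the window, and we condition on this event. The key
$K_{-m}$ is not used to form $X_{1-m},\ldots,X_1$. So the bits encoded in
$X_{1-m}$ can be replaced by zeros, one at a time, with a negligible change of the
mean output. Indeed, an attack can simulate everything else from the public key
$P_{-m}$. After this replacement $K_{1-m}$ is no longer used, and we treat
$X_{2-m}$ in the same way. After polynomially many replacements the window does
not depend on $B_1^1,\ldots,B_1^p$. The sum in \eqref{bits} thus tends to zero. In
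particular,
$$
\II_2(\vt)=\frac1v,\qquad \II_c(\vt)=\II(\vt)=\frac{p+1}v .
$$
The classical bound can be reached here in polynomial time. But every feasible
correction with a window $o(\kappa^c)$ loses the factor $p+1$, although the
sequence forgets its initial state in two steps.

\section{Discussion}

The process \eqref{proc} satisfies the recursion
$$
\vt^\star_{k+1}=\vt^\star_k+\frac1{k+1-N_*}
\bigl(t+\BB_tf^t_{k+1}-\vt^\star_k\bigr).
$$
It has the same structure as the recursion in \cite{KM16}, but it keeps a window
of observations. Example 2 shows that the length of this window cannot be bounded
in terms of the mixing time, if public-key encryption exists.

For reversible sequences no such assumption is needed to settle the question. The
past given $X_0$ is simulated by running the chain from $X_0$. By (F2),
$\Ex_\vt(g|X_0,X_1)$ is then feasible together with $g$, and \eqref{var} gives
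$\II_2=\II_c$. So two consecutive observations always suffice for reversible
sequences, and in particular for independent observations.

The results have some limits. Theorem \ref{T3} reaches the bound up to an
arbitrarily small error, and the degree of the polynomial may grow as this error
decreases. The exhaustive search in Corollary \ref{C1} is not meant as a
practical method. The two examples are artificial. Note, however, that by Theorem
\ref{T4} an unconditional proof of $\II_c\ne\II$ for any model satisfying
${\cal R}$ would prove that one-way functions exist. It would be interesting to
calculate $\II_c$ for natural models with hidden variables under standard
hardness assumptions.

\begin{thebibliography}{99}

\bibitem{BOS23} Berg, T., Ordentlich, O. and Shayevitz, O. (2023) Statistical
inference with limited memory: a survey. arXiv:2312.15225.

\bibitem{BR13} Berthet, Q. and Rigollet, P. (2013) Complexity theoretic lower
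bounds for sparse principal component detection. {\it Proc. 26th Conference on
Learning Theory}, 1046-1066.

\bibitem{BLPC20} Brehmer, J., Louppe, G., Pavez, J. and Cranmer, K. (2020) Mining
gold from implicit models to improve likelihood-free inference. {\it Proc. Natl.
Acad. Sci. USA}, 117, 5242-5249.

\bibitem{DS93} Duffie, D. and Singleton, K.J. (1993) Simulated moments estimation
of Markov models of asset prices. {\it Econometrica}, 61, 929-952.

\bibitem{GT96} Gallant, A.R. and Tauchen, G. (1996) Which moments to match? {\it
Econometric Theory}, 12, 657-681.

\bibitem{G85} Godambe, V.P. (1985) The foundations of finite sample estimation in
stochastic processes. {\it Biometrika}, 72, 419-428.

\bibitem{Go90} Goldreich, O. (1990) A note on computational indistinguishability.
{\it Inform. Process. Lett.}, 34, 277-281.

\bibitem{GNW11} Goldreich, O., Nisan, N. and Wigderson, A. (2011) On Yao's
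XOR-lemma. In {\it Studies in Complexity and Cryptography}, Lecture Notes in
Comput. Sci., 6650, 273-301.

\bibitem{GM84} Goldwasser, S. and Micali, S. (1984) Probabilistic encryption.
{\it J. Comput. System Sci.}, 28, 270-299.

\bibitem{HH80} Hall, P. and Heyde, C.C. (1980) {\it Martingale Limit Theory and
Its Application.} Academic Press, New York.

\bibitem{HILL99} H{\aa}stad, J., Impagliazzo, R., Levin, L.A. and Luby, M. (1999)
A pseudorandom generator from any one-way function. {\it SIAM J. Comput.}, 28,
1364-1396.

\bibitem{H97} Heyde, C.C. (1997) {\it Quasi-Likelihood and Its Application.}
Springer, New York.

\bibitem{HR05} Holenstein, T. and Renner, R. (2005) One-way secret-key agreement
and applications to circuit polarization and immunization of public-key
encryption. {\it CRYPTO 2005}, Lecture Notes in Comput. Sci., 3621, 478-493.

\bibitem{IH81} Ibragimov, I.A. and Khasminskii, R.Z. (1981) {\it Statistical
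Estimation. Asymptotic Theory.} Springer, New York.

\bibitem{IL90} Impagliazzo, R. and Levin, L.A. (1990) No better ways to generate
hard NP instances than picking uniformly at random. {\it Proc. 31st FOCS},
812-821.

\bibitem{KU15} Kamatani, K. and Uchida, M. (2015) Hybrid multi-step estimators
for stochastic differential equations based on sampled data. {\it Stat. Inference
Stoch. Process.}, 18, 177-204.

\bibitem{Kut17} Kutoyants, Yu.A. (2017) On the multi-step MLE-process for ergodic
diffusion. {\it Stochastic Process. Appl.}, 127, 2243-2261.

\bibitem{KM16} Kutoyants, Yu.A. and Motrunich, A. (2016) On multi-step
MLE-process for Markov sequences. arXiv:1601.08174.

\bibitem{LC56} Le Cam, L. (1956) On the asymptotic theory of estimation and
testing hypotheses. {\it Proc. 3rd Berkeley Symposium}, vol. I.

\bibitem{L73} Levin, L.A. (1973) Universal sequential search problems. {\it
Probl. Inform. Transm.}, 9, 265-266.

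\bibitem{MPV25} Marcussen, C., Putterman, A. and Vadhan, S. (2025) Characterizing
the distinguishability of product distributions through multicalibration. {\it
Proc. 40th Computational Complexity Conference}.

\bibitem{SV03} Sahai, A. and Vadhan, S. (2003) A complete problem for statistical
zero knowledge. {\it J. ACM}, 50, 196-249.

\bibitem{TTV09} Trevisan, L., Tulsiani, M. and Vadhan, S. (2009) Regularity,
boosting, and efficiently simulating every high-entropy distribution. {\it Proc.
24th IEEE Conference on Computational Complexity}, 126-136.

\bibitem{WWD26} Wu, Z., Wang, Z. and Deng, M. (2026) The cost of working memory
in streaming mean estimation. arXiv:2610.39540.

\end{thebibliography}
\end{document}
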